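# Minimal Representations of Implicit Models with Self-Gated Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit model defines its hidden features through a fixed-point equation, and many models define the same prediction rule. We determine this ambiguity for a class of activations that contains GELU, SiLU, Mish, the sigmoid and tanh, with no genericity assumption on the weights. Every linear relation among hidden features splits into identities in one variable, even when activations are mixed, so neither depth nor feedback creates symmetries. For each named activation, every rule has a minimal model that is unique up to relabeling and signs, and is computable in polynomially many arithmetic operations. The result extends to models in feedback with a linear system, where it contains Kalman's isomorphism theorem. The Fisher information of a minimal model is always nonsingular for GELU, but can be singular for tanh.

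**Key words.** Implicit models, realization theory, identifiability, Ax–Schanuel theorem, Fisher information.

## 1. Introduction

### 1.1. Representations of a prediction rule

An implicit model of order $n$, in the sense of El Ghaoui, Gu, Travacca, Askari and Tsai [9], maps $u\in\mathbb R^p$ to a prediction in $\mathbb R^q$ by

$$\hat y(u)=C\phi(z)+Du+d,\qquad z=A\phi(z)+Bu+b. \tag{1.1}$$

Here $\phi$ acts componentwise. Feedforward networks correspond to strictly triangular matrices $A$, and other matrices allow feedback.

The paper [9] closes by asking for a theory of representations of minimal order, modeled on the one for linear time-invariant (LTI) systems. In that theory [15], minimality has an algebraic test, and minimal representations are computable and unique up to a change of coordinates. We prove the corresponding statements for (1.1).

The main difficulty comes from *self-gated* activations, such as SiLU, placed inside a loop. The usual identifiability proofs follow complex poles from one layer to the next. A loop has no last layer, and it can cancel the poles of its own neurons. We replace these arguments by a transcendence argument followed by a topological one.

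### 1.2. Contributions and paper outline

Section 2 states our assumptions. The results are as follows.

- *Relations among hidden features* (Section 3): All linear relations come from one-variable identities. Hence the prediction rule determines the internal signals and their wiring, even among models that use different activations.
- *Minimal representations* (Section 4): Within our class, a Kalman-type theorem holds for implicit models exactly when it holds for networks with one hidden layer. This is the case for the five named activations.
- *Models in a dynamical loop* (Section 5): In feedback with an LTI system, the numbers of neurons and of integrators can be minimized simultaneously, with an essentially unique result.
- *Fisher information* (Section 6): For GELU, it is nonsingular exactly at minimal models. For tanh, feedback breaks this equivalence, which is known for layered networks.

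Section 7 covers prior work. The longer proofs are in the appendices.

### 1.3. Notation

We write $|A|$ for the entrywise absolute value and $\lambda_{\rm pf}$ for the Perron–Frobenius eigenvalue. The closure of the range of $\phi'$ is $\mathcal I(\phi)$. We often use the following consequence of *invariance of domain*: a bi-Lipschitz map from $\mathbb R^k$ into $\mathbb R^l$ with $l\le k$ is onto, and then $l=k$.

## 2. Well-Posedness and Normal Form

### 2.1. Assumptions on the activation map

**Definition 2.1 (Admissible activations).** A *gate* is a real linear combination of functions $\operatorname{erf}(mz+\beta)$ and $R(e^{mz})$, where $m,\beta\in\mathbb R$ and $R$ is a real rational function with no pole in $[0,\infty]$. A non-affine activation is *admissible* if it is either

- *saturating*: $\phi=g$ for a gate $g$, or
- *self-gated*: $\phi(z)=zg(z)$ for a gate $g$ with $g(-\infty)=0$.

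Gates are analytic and have finite limits at $\pm\infty$. For admissible $\phi$, the set $\mathcal I(\phi)$ is a compact interval containing $0$. The sigmoid and tanh are saturating. GELU, SiLU and Mish are self-gated, with respective gates

$$\frac{1+\operatorname{erf}(z/\sqrt2)}2,\qquad \frac{e^z}{1+e^z},\qquad 1-\frac{2}{e^{2z}+2e^z+2}.$$

Until Section 4, each neuron may have its own admissible activation $\phi_i$.

### 2.2. Strongly well-posed matrices

**Definition 2.2 (Strong well-posedness).** The matrix $A$ is *strongly well-posed* if $I-A\Delta$ is nonsingular for every diagonal $\Delta$ with $\Delta_{ii}\in\mathcal I(\phi_i)$.

All models in this paper are assumed to have this property. It holds for feedforward networks. It also holds under the condition $\lambda_{\rm pf}(\Gamma|A|)<1$ of [9], where $\Gamma$ is the diagonal matrix of Lipschitz constants.

By the mean value theorem and compactness, $z\mapsto z-A\phi(z)$ is then bi-Lipschitz with nonsingular Jacobian. Thus (1.1) has a unique solution $z(u)$, which is analytic. In particular, two rules that agree on an open set agree everywhere.

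**Remark 2.3.** These matrices form the interior of the set of well-posed matrices of [9]. The condition is open, so it remains to consider $\eta=A\Delta\eta\ne0$. Move the entries of $\Delta$ slightly into the interiors of their intervals, and perturb $A$ to preserve the equation. For small $\epsilon>0$, the intermediate value theorem gives $z$ with $\phi(z+\epsilon\eta)-\phi(z)=\epsilon\Delta\eta$. Then $z$ and $z+\epsilon\eta$ solve the same equilibrium equation.

### 2.3. Normal form

We first move the linear part of each activation into the matrices. Set $\alpha_i=0$ for a saturating neuron and $\alpha_i=g_i(+\infty)/2$ for a self-gated one, so that $\alpha_i\in\mathcal I(\phi_i)$. Put

$$\psi_i(t)=\phi_i(t)-\alpha_it,\qquad z^0=z(0),\qquad w=z-z^0,\qquad \chi_i(t)=\psi_i(z_i^0+t)-\psi_i(z_i^0).$$

With $\alpha=\operatorname{diag}(\alpha_i)$ and $R=(I-A\alpha)^{-1}$, replace $(A,B,C,D)$ by $(RA,\ RB,\ C+C\alpha RA,\ D+C\alpha RB)$. The model becomes

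$$w=Ax+Bu,\qquad x=\chi(w),\qquad \hat y=y^0+Cx+Du. \tag{2.1}$$

The identity $I-RA\Delta=R(I-A(\alpha+\Delta))$ shows that strong well-posedness for $\phi$ corresponds to strong well-posedness for $\psi$. Since $-\alpha_i\in\mathcal I(\psi_i)$, the same construction with $-\alpha$ inverts the transformation. Both directions preserve strict triangularity. We therefore work with (2.1).

Each centered activation can be written as

$$\chi_i(t)=s_i(t)\,t+h_i(t), \tag{2.2}$$

where $s_i,h_i$ are gates, $h_i(0)=0$, $s_i(-\infty)=-s_i(+\infty)$, and $s_i$ takes values in $\mathcal I(\psi_i)$. In the saturating case, $s_i=0$. In the self-gated case, $s_i(t)=g_i(z_i^0+t)-\alpha_i$ is a chord slope of $\psi_i$, and $h_i=z_i^0(s_i-s_i(0))$.

## 3. Relations Among Hidden Features

### 3.1. The splitting theorem

Neuron $i$ is *constant* if $w_i\equiv0$. We group the other neurons into *channels*: two neurons share a channel if their signals $w_i(u)$ are constant multiples of each other. For each channel $k$, choose a representative $i(k)$ and set $\omega_k=w_{i(k)}$. Then $w_i=\mu_i\omega_k$ for $i\in k$, with constants $\mu_i\neq0$.

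**Theorem 3.1 (Splitting of linear relations).** *Suppose that $c^\top x(u)+d^\top u$ is constant on $\mathbb R^p$. Then $d=0$, and for every channel $k$,*

$$\sum_{i\in k}c_i\,\chi_i(\mu_it)=0\qquad\text{for all }t\in\mathbb R.$$

*Proof.* See Appendices A–C. ∎

Appendix A shows that a relation persists when the gates are frozen at values unrelated to the input. For self-gated neurons this is not enough, because frozen gates satisfy identities that a loop could exploit. For example, differentiating $\cosh(a+b)+\cosh(a-b)=2\cosh a\cosh b$ shows that

$$(\eta_1+\eta_2)\tanh(a+b)=(\eta_1-\eta_2)\tanh(a-b)$$

forces both sides to equal $\eta_1\tanh a+\eta_2\tanh b$. One linear equation among gated signals thus implies a second one. Appendix B shows that strong well-posedness prevents this.

### 3.2. The rule determines the wiring

In terms of channels, the model reads

$$\omega_k=\sum_l\mathsf A_{kl}(\omega_l)+(Bu)_{i(k)},\qquad \hat y=y^0+\sum_l\mathsf C_l(\omega_l)+Du, \tag{3.1}$$

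where $\mathsf A_{kl}(t)=\sum_{j\in l}A_{i(k)j}\chi_j(\mu_jt)$ and $\mathsf C_l(t)=\sum_{j\in l}C_{\cdot j}\chi_j(\mu_jt)$. Draw an edge $l\to k$ when $\mathsf A_{kl}\ne0$. A channel is *visible* if a path, possibly empty, leads from it to a channel with $\mathsf C_l\ne0$.

**Theorem 3.2 (Uniqueness of the visible channels).** *Suppose that two models, with any admissible activations, define the same rule. Then their visible channels can be matched and rescaled so that the signals $\omega_k(u)$ and the corresponding equations (3.1) coincide.*

*Proof.* Connect the models in parallel, which preserves strong well-posedness. Call a channel *shared* if it contains neurons of both models, and rescale so that $\omega_k=\omega_k'$ on shared channels.

Apply Theorem 3.1 to $\hat y-\hat y'\equiv0$. The affine terms agree, $\mathsf C_l=\mathsf C_l'$ on shared channels, and the output function of every unshared channel vanishes.

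Now apply it to $\omega_k-\omega_k'\equiv0$ for shared $k$. The two equations for $\omega_k$ agree and involve no unshared channel. Hence unshared channels are invisible. ∎

In a feedforward network, taking the earliest neuron of each channel as its representative gives an acyclic graph. A model with a cycle among its visible channels therefore equals no feedforward network with admissible activations, whatever its size.

## 4. Minimal Representations

### 4.1. The independence property

From now on all neurons have the same admissible activation $\phi$, with $\psi$ as in Section 2.3. The *allowed signs* are $\pm1$ if $\psi$ is even, or odd up to an additive constant. Otherwise only $+1$ is allowed. Signed permutations are understood to use allowed signs.

Following [3], we say that $\phi$ has the *independence property* if the functions $1,\psi(m_1t+\beta_1),\dots,\psi(m_rt+\beta_r)$ are linearly independent whenever all $m_l\ne0$ and the pairs $(m_l,\beta_l)$ are distinct up to allowed signs.

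**Proposition 4.1.** *GELU, SiLU, Mish, the sigmoid and tanh have the independence property.*

*Proof.* See Appendix D. ∎

Two nonconstant neurons are *clones* if $z_i\equiv\epsilon z_j$ for an allowed sign $\epsilon$. Theorem 3.1 immediately gives the following.

**Corollary 4.2 (Independence of features).** *Assume the independence property, and choose one neuron from each class of clones. Their features $x_i$, the inputs $u_1,\dots,u_p$ and the constant $1$ are linearly independent.*

### 4.2. Merging and pruning

A *merging matrix* is an $n\times n'$ matrix $P$ with no zero column and at most one nonzero entry per row, that entry being an allowed sign. We also require that $z^0$ agree with some vector $Pz'^0$ on the nonzero rows. Put $\hat P=|P|$ if $\psi$ is even and $\hat P=P$ otherwise. We call $P$ *compatible* if

$$A\hat P=PA',\qquad B=PB'\qquad\text{for some }A',B'. \tag{4.1}$$

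The *merged* model has matrices $(A',B',C\hat P,D)$ and operating point $z'^0$.

The merged model is strongly well-posed. Indeed, for each diagonal $\Delta'$ with entries in $\mathcal I(\psi)$, there is such a $\Delta$ with $\Delta P=\hat P\Delta'$, because $\mathcal I(\psi)$ is symmetric when $\psi$ is even. Then $(I-A\Delta)P=P(I-A'\Delta')$. The merged model also has the same rule, since its solution $(w',x')$ gives the solution $(Pw',\hat Px')$ of the original.

*Pruning* deletes all neurons that have no path, in the graph of $A$, to a nonzero column of $C$. The remaining signals do not change. Strong well-posedness is preserved because $I-A\Delta$ is block triangular.

A model is *reduced* if it has no constant neuron, no two distinct neurons that are clones, and nothing to prune. It is *minimal* if no model of smaller order has the same rule.

### 4.3. The realization theorem

**Theorem 4.3 (Minimal representations).** *Let $\phi$ be admissible and have the independence property.*

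1. *A model is minimal if and only if it is reduced.*
2. *Two minimal models with the same rule differ by a signed permutation $P$: $A\hat P=PA'$, $B=PB'$, $C\hat P=C'$, $D=D'$, $z^0=Pz'^0$ and $y^0=y'^0$.*
3. *Given (2.1) and $z^0$, a minimal model can be computed with $O(n^3(n+p+q))$ arithmetic operations and equality tests.*
4. *Among all normal forms of a rule, the minimal one has the smallest $\lambda_{\rm pf}(|A|)$.*

*If an admissible $\phi$ lacks the independence property, assertion 1 fails.*

*Proof.* **Step 1: reduction.** Let $P_*$ be the merging matrix whose zero rows are the constant neurons and whose columns are the classes of clones. Then $w=P_*w'$ and $x=\hat P_*x'$, where $x'$ lists one feature per class. If a row vector $\kappa$ satisfies $\kappa P_*=0$, then

$$\kappa A\hat P_*x'+\kappa Bu\equiv0.$$

By Corollary 4.2, $\kappa A\hat P_*=0$ and $\kappa B=0$. So $P_*$ is compatible. Merging and then pruning gives a reduced model, of strictly smaller order unless the original was reduced.

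**Step 2: uniqueness.** Connect two reduced models with the same rule in parallel. Each class of clones is a single neuron, or a pair with one neuron from each model. After a signed permutation, paired neurons have equal $z_i$.

Apply Corollary 4.2 to $\hat y-\hat y'\equiv0$, and to $w_i-w_i'\equiv0$ for each pair. Unpaired neurons feed neither the output nor a paired neuron, and all other coefficients in these relations agree. Since neither model can be pruned, there are no unpaired neurons. Together with Step 1, this proves assertions 1 and 2.

**Step 3: computation.** Start with the empty $n\times0$ matrix $P$ and repeat the following update. Form $Y=[P,\ A\hat P,\ B]$. Give the new $P$ a zero row wherever $Y$ has one. Put two other rows $i,j$ in the same column, with relative allowed sign $\epsilon$, exactly when $(z_i^0,Y_i)=\epsilon(z_j^0,Y_j)$.

The new range is the smallest range of a merging matrix that contains the columns of $Y$. Ranges increase, so within $n+1$ rounds they stabilize at a compatible $P$.

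Throughout, $\operatorname{range}P\subseteq\operatorname{range}P_*$. Indeed, if $P=P_*Q$, then $Q$ has at most one nonzero entry per row. Hence $\hat P=\hat P_*\hat Q$, and the columns of $Y$ lie in $\operatorname{range}P_*$.

Conversely, the final $P$ is compatible, so its range contains every $w(u)$. Its zero rows are therefore constant neurons, and the nonconstant neurons in each of its columns are clones. The two ranges thus coincide. Each round costs $O(n^2(n+p))$ operations, and pruning is a graph search.

**Step 4: the Perron–Frobenius eigenvalue.** By (4.1), $|P||A'|=|A\hat P|\le|A||P|$. Applying this to a nonnegative Perron vector of $|A'|$ gives $\lambda_{\rm pf}(|A'|)\le\lambda_{\rm pf}(|A|)$. Pruning passes to a principal submatrix, which cannot increase the eigenvalue either.

Finally, a relation violating the independence property gives a reduced model with $A=0$, positive order and a constant rule. ∎

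**Remark 4.4.** For bias-free GELU, SiLU, Mish and tanh models, $z^0=0$. With rational weights, minimization then takes time polynomial in the bit size. So does testing whether two models have the same rule, by minimizing their difference. With biases, the algorithm needs exact comparisons among the entries of $z^0$.

**Remark 4.5.** By assertion 4, the minimal model of a feedforward network is feedforward. Feedback never saves a neuron in representing such a network exactly.

**Remark 4.6.** Assertion 1 fails for ReLU and for softplus, $\operatorname{sp}(t)=\log(1+e^t)$. Counterexamples are $(t_+)_+=t_+$ and $\operatorname{sp}(\operatorname{sp}(t))=\log2+\operatorname{sp}(t-\log2)$.

## 5. Implicit Models in a Dynamical Loop

We now add $n_s$ integrators:

$$\dot\xi=F\xi+Gx+Hu,\qquad w=K\xi+Ax+Bu,\qquad x=\chi(w),\qquad \hat y=y^0+M\xi+Cx+Du. \tag{5.1}$$

Here $\xi(0)=0$, the matrix $A$ is strongly well-posed, and inputs are right-continuous and piecewise constant. By the transformation of Section 2.3, this covers every such connection of an LTI system with $\phi$-neurons that starts at an equilibrium.

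The linear part has the transfer matrix

$$\begin{pmatrix}A(s)&B(s)\\C(s)&D(s)\end{pmatrix}=\begin{pmatrix}A&B\\C&D\end{pmatrix}+\begin{pmatrix}K\\M\end{pmatrix}(sI-F)^{-1}\begin{pmatrix}G&H\end{pmatrix}. \tag{5.2}$$

Constant neurons and clones are now defined by identities valid for all inputs and times. Pruning refers to the nonzero entries of (5.2).

**Theorem 5.1 (Minimal dynamical representations).** *Let $\phi$ be admissible and have the independence property. Among the models (5.1) with a given input-output map, there is one that minimizes $n$ and $n_s$ simultaneously. A model does so if and only if it is reduced and its realization of (5.2) is reachable and observable. Such a model is unique up to a linear change of $\xi$ and a signed permutation of the neurons. It can be computed in polynomially many arithmetic operations and equality tests.*

*Proof.* See Appendix E. ∎

The case $n=0$ is Kalman's theorem [15], and $n_s=0$ is the static case.

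## 6. Fisher Information

Consider regression with Gaussian noise, and an input distribution that has a density and bounded support. By analyticity, the Fisher information of (1.1) is nonsingular exactly when the derivatives of $\hat y$ with respect to all entries of $A,B,b,C,D,d$ are linearly independent functions of $u$.

**Theorem 6.1 (Fisher information at minimal models).** *For GELU, the Fisher information is nonsingular if and only if the model is minimal. For tanh, there are minimal models of order two, with $\|A\|_\infty$ arbitrarily small, whose Fisher information is singular.*

*Proof.* See Appendix F. ∎

## 7. Prior Work

### 7.1. In implicit deep learning

The model and the question come from [9]. Deep equilibrium models [5] are a closely related class. Recurrent equilibrium networks [17] are the discrete-time counterpart of (5.1).

### 7.2. In identifiability

Sussmann [21] treated tanh networks with one hidden layer, and Albertini, Sontag and Maillot [3] isolated the independence property. Fefferman [10] treated generic deep tanh networks.

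The closest result is that of Vlačić and Bölcskei [23], who reduce all identities between feedforward networks with tanh-type activations to one-variable symmetries. We use their device of comparing two networks through their difference. Their theory requires acyclic graphs. It also leaves aside symmetries such as $\phi(t)-\phi(-t)=t$, which GELU and SiLU satisfy.

Recent results cover polynomial activations [16] and ReLU [12]. For layered tanh networks, nonsingularity of the Fisher information was characterized by Fukumizu [11] for one hidden layer. It follows at any depth from the full-rank theorem of Grohs and Trödler [13].

### 7.3. In realization theory

Albertini and Sontag [2] proved uniqueness for recurrent networks under genericity assumptions. Albertini and Dai Pra [1] studied observability of networks coupled with linear systems, and Boyd and Chua [7] studied uniqueness for systems with one nonlinearity. Defourneau and Petreczky [8] approach recurrent networks through rational systems. Compatible merging matrices are signed versions of the balanced partitions of [19]. Our algorithm is a partition refinement, as in automata minimization [14].

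### 7.4. In functional transcendence

Appendix A uses the differential-form method of Ax [4] and Rosenlicht [18]. For purely exponential gates, its independence statement follows from Ax's theorem. The treatment of erf is in the spirit of the general theory in [6].

## 8. Concluding Remarks

Our results concern exact equality of rules, and Theorem 6.1 shows that quantitative versions will depend on the activation. We have not treated softmax blocks, general multiplicative units, or the cubic tanh approximation of GELU. Lemma B.2 holds for arbitrary analytic gates with limits at infinity, so other componentwise gates require only an analogue of Lemma A.2.

## Appendix A. Freezing the Gates

Evaluate the gates in (2.2) along the solution $w(u)$. Let $\theta_1,\dots,\theta_J$ represent, up to sign, the distinct nonconstant arguments of erf that occur. Put $G_j=\operatorname{erf}\theta_j$ and $e_j=e^{-\theta_j^2}$.

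The $e_j$ and the exponentials $e^{mw_i}$ that occur generate a multiplicative group. Modulo constants it is finitely generated and torsion-free, so it has a basis $E_1,\dots,E_r$.

**Lemma A.1.** *The functions $u_1,\dots,u_p,G_1,\dots,G_J,E_1,\dots,E_r$ are algebraically independent over $\mathbb C$.*

*Proof.* Let $\mathbb K$ be the field they generate. With $S=\operatorname{diag}(s_i(w_i))$, we have $w=(I-AS)^{-1}(Bu+Ah(w))$, so each $w_i$ lies in $\mathbb K$. Implicit differentiation shows that $\mathbb K$ is closed under $\partial_l=\partial/\partial u_l$. The space $\Omega_{\mathbb K/\mathbb C}$ of Kähler differentials has dimension equal to the transcendence degree. It suffices to find $p+J+r$ independent forms in it.

**Horizontal forms.** Call a one-form $\gamma$ *horizontal* if the contractions of $\gamma$ and $d\gamma$ with every $\partial_l$ vanish. Horizontal forms that are independent over $\mathbb C$ are independent over $\mathbb K$. To see this, take a shortest relation $\sum f_j\gamma_j=0$ with $f_1=1$. Applying $d$ and contracting with $\partial_l$ gives the shorter relation $\sum(\partial_lf_j)\gamma_j=0$, so all $f_j$ are constant.

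The forms $du_l$ are independent modulo horizontal forms, as contraction with the $\partial_l$ shows. We therefore need $J+r$ horizontal forms that are independent over $\mathbb C$.

**Exponentials.** For $e^v$ in our group, the form $\alpha(v)=de^v/e^v-dv$ is closed and horizontal. We use [18, Proposition 4]: if $\sum c_l\,df_l/f_l+dg=0$ with $c_l\in\mathbb C$ independent over $\mathbb Q$, then all $f_l$ and $g$ are constant. Expanding arbitrary complex coefficients in a $\mathbb Q$-basis shows that the forms $\alpha(\log E_l)$ are independent over $\mathbb C$. Let $\mathcal A$ be their complex span. In particular, $\alpha(v)=0$ only if $v$ is constant.

**Error functions.** Put $\kappa=2/\sqrt\pi$, $\alpha_j=\alpha(-\theta_j^2)\ne0$, and

$$\beta_j=dG_j-\kappa e_j\,d\theta_j-G_j\alpha_j.$$

Then $\beta_j(\partial_l)=0$ and $d\beta_j=\alpha_j\wedge\beta_j$, so $\beta_j$ is horizontal. It remains to show that the $\beta_j$ are independent modulo $\mathcal A$.

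Suppose that $\gamma=\sum_{j\in T}c_j\beta_j\in\mathcal A$ is a nontrivial relation with minimal support $T$, and say $1\in T$. Applying $d$ gives

$$0=\alpha_1\wedge\gamma+\sum_{j\in T\setminus\{1\}}c_j(\alpha_j-\alpha_1)\wedge\beta_j.$$

By minimality, the $\beta_j$ in the last sum and a basis of $\mathcal A$ are independent over $\mathbb C$, hence over $\mathbb K$. Thus $\alpha_j=\alpha_1$ for $j\in T$, and $\gamma=c_0\alpha_1$ with $c_0\in\mathbb C$.

Writing $\tau=\theta_1^2$, we get $\theta_j^2=\tau+k_j$ with distinct constants $k_j$. For $f=(c_0+\sum_Tc_jG_j)/e_1$, the relation becomes

$$df=\Big(f+\sum_{j\in T}\frac{b_j}{\theta_j}\Big)d\tau,\qquad b_j=\tfrac12\kappa c_je^{-k_j}\ne0.$$

So $f$ is algebraic over $\mathbb C(\tau)$ and solves $df/d\tau=f+\sum b_j/\theta_j$.

Taking a normalized trace gives a solution in $\mathbb C(\theta_j:j\in T)$. The Galois group of this field over $\mathbb C(\tau)$ changes the signs of the $\theta_j$ independently. Projecting onto the character of $\theta_1$ gives a rational function $f(\theta_1)$ with

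$$f'=2\theta_1f+2b_1.$$

Comparing orders of poles shows that $f$ is a polynomial. Comparing degrees then gives a contradiction. ∎

Let $L\subseteq\mathbb R^n$ be the span of the vectors $w(u)$.

**Lemma A.2 (Freezing).** *If a polynomial $\Pi$ satisfies $\Pi(u,s(w(u)),h(w(u)))\equiv0$, then $\Pi(u,s(y),h(y))=0$ for all $u\in\mathbb R^p$ and all $y\in L$.*

*Proof.* Choose a basis $e^{v_l}$, modulo constants, of the subgroup generated by the $e^{mw_i}$, with each $v_l$ a real linear form in $w$. By Lemma A.1, the inputs, the $G_j$ and the $e^{v_l}$ are algebraically independent.

Each $mw_i$ is an integer combination of the $v_l$, and each argument of erf is constant or equal to some $\pm\theta_j$. These are affine identities in $w$, and $w(0)=0$, so they hold on all of $L$. The gates are therefore given on $L$ by fixed rational expressions in $\operatorname{erf}\theta_j$ and $e^{v_l}$, with nonvanishing denominators. Substitute these expressions in $\Pi$. By algebraic independence, the result is the zero rational function. ∎

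## Appendix B. A Rigidity Lemma

Notation is local to this appendix. Let $L,E$ be finite-dimensional real vector spaces, and let $\ell_1,\dots,\ell_m$ be nonzero, pairwise non-proportional linear forms on $L$. Call a function on $\mathbb R$ *tame* if it is analytic and has finite limits at $\pm\infty$.

**Lemma B.1 (Separation).** *Let $\mathcal H_k$ be finite-dimensional spaces of tame functions, and let $\eta\in L$ satisfy $\ell_k\eta\ne0$ for all $k$. For $y$ in a dense subset of $L$, the following holds: if $f_k\in\mathcal H_k$ and $f(t)=\sum_kf_k(\ell_k(y+t\eta))$ is constant, then every $f_k$ is constant.*

*Proof.* Rescale so that $\ell_k\eta=1$. Choose points $t_{kj}$ such that the numbers $f_k(t_{kj})-f_k(0)$ are coordinates on $\mathcal H_k$ modulo constants. Consider the square linear map

$$(f_k)_k\mapsto\big(f(t_{kj}-\ell_ky)-f(-\ell_ky)\big)_{k,j}.$$

Its diagonal blocks are identities. If the numbers $\ell_ky_0$ are distinct, its other blocks tend to zero along $y=Ry_0$ as $R\to\infty$. Its determinant is thus a nonzero analytic function of $y$. ∎

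Now let $\Lambda:L\to E$ be linear and let $g_k:\mathbb R\to E$ be tame. Let $\Gamma_k$ be the closed convex hull of $g_k(\mathbb R)$, and let $D_k$ be the span of $\Gamma_k-\Gamma_k$. For $\gamma\in\prod_k\Gamma_k$ and $y\in L$, put

$$J_\gamma=\Lambda-\sum_k\gamma_k\ell_k,\qquad J(y)=\Lambda-\sum_kg_k(\ell_ky)\,\ell_k.$$

We assume that **every $J_\gamma$ is injective**. By compactness the injectivity is uniform, and $J_\gamma L$ depends continuously on $\gamma$.

Call a subspace $N\subseteq L$ *rigid with image $U$* if $J_\gamma N=U$ for some $\gamma$, and $D_k\subseteq U$ whenever $\ell_k|_N\ne0$. Then $J_\gamma N=U$ for every $\gamma$.

**Lemma B.2 (Rigidity).** *The space $V=\bigcap_{y\in L}J(y)L$ is the image of a rigid subspace.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. With $X_0=\bigcap_k\ker\ell_k$, pass to $L/X_0$ and $E/\Lambda X_0$. Injectivity is preserved, and rigid subspaces pull back to rigid subspaces. So we may assume that $X_0=0$.

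Sums of rigid subspaces are rigid, and their images lie in $V$. It therefore suffices to derive a contradiction from a vector $v\in V\setminus\{0\}$ that lies in no rigid image.

**Step 1: the limit at infinity.** Say that $\gamma$ is *adapted* to $\nu\in L$ if $\gamma_k=g_k(+\infty)$ when $\ell_k\nu>0$ and $\gamma_k=g_k(-\infty)$ when $\ell_k\nu<0$. Define $H(\nu)=J_\gamma\nu$ for any adapted $\gamma$. This map is positively homogeneous. It is also bi-Lipschitz, because $H(\nu)-H(\nu')=J_\gamma(\nu-\nu')$ with each $\gamma_k$ on the segment between $g_k(\pm\infty)$.

For $\nu\ne0$, put

$$J(\nu,y)=\lim_{R\to\infty}J(y+R\nu),\qquad V_\nu=\bigcap_yJ(\nu,y)L\supseteq V.$$

Only the indices with $\ell_k\nu=0$ still depend on $y$, and there are fewer than $m$ of them. By induction, there is a subspace $N_\nu$ such that:

(a) $J_\gamma N_\nu=V_\nu$ for every $\gamma$ adapted to $\nu$.

(b) If $\ell_k\nu=0$ and $\ell_k|_{N_\nu}\ne0$, then $D_k\subseteq V_\nu$.

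Since $H(\nu)=J(\nu,y)\nu$ for all $y$, we have $H(\nu)\in V_\nu$ and $\nu\in N_\nu$. We claim further:

(c) For $\nu'$ near $\nu$, we have $H(\nu')\in V_\nu$ if and only if $\nu'\in N_\nu$, and in that case $V_{\nu'}=V_\nu$.

The equivalence follows from (a), since any $\gamma$ adapted to $\nu'$ is adapted to $\nu$. If $\nu'\in N_\nu$, then $J(\nu',y)$ and $J(\nu,y)$ differ only at indices covered by (b). Their difference takes values in $V_\nu\subseteq J(\nu,y)L$, so their images coincide. This proves (c).

By invariance of domain, $H$ maps a neighborhood of $\nu$ in $N_\nu$ onto a neighborhood of $H(\nu)$ in $V_\nu$. We write $V[a]=V_\nu$ when $a=H(\nu)$.

Call a nonzero subspace $X\subseteq L$ *stable* if $N_\nu\subseteq X$ for every nonzero $\nu\in X$. The space $L$ is stable.

**Step 2: if $X$ is stable, then $H(X)$ is a linear subspace.** Suppose that the closed cone $\mathcal M=H(X)$ is not linear. By invariance of domain, it lies in no subspace of dimension at most $\dim X$. Among subspaces $U\ni v$ of dimension at most $\dim X$ such that

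$$U\subseteq V[a]\qquad\text{for all }a\in\mathcal M\setminus U,$$

choose a maximal one. The line $\mathbb Rv$ is a candidate. The intersection of the spaces $V[a]$ over $a\in\mathcal M\setminus U$ is a candidate containing $U$, so

$$U=\bigcap_{a\in\mathcal M\setminus U}V[a]. \tag{B.1}$$

Fix $a\in\mathcal M\setminus U$. The set $\mathcal M\cap(a+U)$ is closed. By Step 1 and stability, it is also open in $a+U$, and $V[\cdot]$ is locally constant on it. Hence $a+U\subseteq\mathcal M$, and $V[\cdot]$ is constant on $a+U$. Replacing $a$ by $\epsilon a$ and letting $\epsilon\to0$ shows that $U\subseteq\mathcal M$. Put $Z=H^{-1}(U)$.

Suppose that $\ell_k$ takes both signs on $Z$. By continuity it does so on $H^{-1}(\epsilon a+U)$ for small $\epsilon$, and by homogeneity on the connected set $H^{-1}(a+U)$. That set thus contains a point $\nu$ with $\ell_k\nu=0$ that is a limit of points of the set where $\ell_k>0$. By (c), those points eventually lie in $N_\nu$. By (b), $D_k\subseteq V_\nu=V[a]$. Since $a$ was arbitrary, (B.1) gives $D_k\subseteq U$.

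Every other form has a weak sign on $Z$. Choose $\gamma$ with $\gamma_k=g_k(\pm\infty)$ according to those signs. Then $J_\gamma\nu-H(\nu)\in U$ for $\nu\in Z$. So $Z$ lies in the subspace $N=J_\gamma^{-1}U$, whose dimension is at most $\dim U$.

Invariance of domain, applied to $H^{-1}:U\to N$, gives $Z=N$ and $J_\gamma N=U$. Every form that is nonzero on $N$ takes both signs there, so it has $D_k\subseteq U$. Thus $N$ is rigid with image $U\ni v$, a contradiction.

**Step 3: descent.** Let $X$ be stable and put $U=H(X)$. Then $v\in V_\nu\subseteq U$ for all nonzero $\nu\in X$. Also, $H$ agrees with some $J_\gamma$ on an open subset of $X$, so $J_\gamma X=U$.

Since $X$ is not rigid, some $k$ has $\ell_k|_X\ne0$ and $D_k\not\subseteq U$. For any such $k$, property (b) shows that $X\cap\ker\ell_k$ is stable unless it is zero. A stable line is mapped onto $\mathbb Rv$, so there is at most one stable line.

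Suppose that $\dim L\ge2$. Descending, we reach a stable plane $X$ that contains the stable line $\mathbb R\nu$. Put $U=H(X)$. Every $k$ with $\ell_k\nu\ne0$ has $D_k\subseteq U$, since otherwise it would give a second stable line. Hence $J(y)\nu\in U$ for all $y$.

If $J(y)\nu\notin\mathbb Rv$ for some $y$, then by analyticity this holds for a dense set of $y$. For those $y$, the space $J(y)L$ contains $\operatorname{span}(v,J(y)\nu)=U$. By continuity, $U\subseteq V\subseteq V_\nu=\mathbb Rv$, which is impossible. Therefore

$$J(y)\nu\in\mathbb Rv\qquad\text{for all }y. \tag{B.2}$$

If $\dim L=1$, then (B.2) holds directly for any $\nu\ne0$.

Apply to (B.2) any linear functional that vanishes on $v$. Lemma B.1 gives $D_k\subseteq\mathbb Rv$ whenever $\ell_k\nu\ne0$. So $\mathbb R\nu$ is rigid with image $\mathbb Rv$, the final contradiction. ∎

## Appendix C. Proof of Theorem 3.1

The constant is zero, since $x(0)=0$. For $y\in L$, let $S(y)=\operatorname{diag}(s_i(y_i))$ and

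$$W(y,u)=(I-AS(y))^{-1}(Bu+Ah(y)).$$

When $y=w(u)$, we have $W=w(u)$, and hence

$$W\in L,\qquad c^\top(S(y)W+h(y))+d^\top u=0. \tag{C.1}$$

Clear the nonvanishing determinant and apply Lemma A.2. It follows that (C.1) holds for all $y\in L$ and all $u$.

Put $E=\mathbb R^{n+1}$, $\Lambda\eta=(\eta,0)$ and $a_i=(A_{\cdot i},c_i)$. For each channel $k$, define

$$\ell_ky=y_{i(k)},\qquad g_k(t)=\sum_{i\in k}a_i\mu_is_i(\mu_it),\qquad f_k(t)=\sum_{i\in k}a_ih_i(\mu_it).$$

The forms $\ell_k$ are nonzero and pairwise non-proportional on $L$. The first $n$ components of each $J_\gamma$ are given by some $I-A\Delta$ with $\Delta_{ii}\in\mathcal I(\psi_i)$, so $J_\gamma$ is injective. By (C.1),

$$J(y)W(y,u)=(Bu,d^\top u)+\sum_kf_k(\ell_ky).$$

Thus $(Bu,d^\top u)\in V$ for every $u$, and $\sum_kf_k(\ell_ky)\in J(y)L$ for every $y$.

Let $N$ be the rigid subspace given by Lemma B.2, and call channel $k$ *moving* if $\ell_k|_N\ne0$. For a moving channel, $D_k\subseteq V$ and $g_k(-\infty)=-g_k(+\infty)$, so $g_k$ takes values in $V$. It follows that $V=\Lambda N=N\times\{0\}$. In particular, $d=0$ and $\operatorname{range}B\subseteq N$.

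Choose $\eta\in N$ with $\ell_k\eta\ne0$ for all moving $k$. Rigidity gives $J(y+t\eta)L=J(y)L$, so

$$\sum_{k\text{ moving}}\big[f_k(\ell_k(y+t\eta))-f_k(\ell_ky)\big]\in J(y)L\qquad\text{for all }t.$$

Apply Lemma B.1 to the spaces spanned by the components of the $f_k$. For a dense set of $y$, each moving $f_k$ is constant modulo $J(y)L$. Since $f_k(0)=0$, continuity shows that $f_k$ takes values in $V$. Therefore, for moving $k$,

$$\sum_{i\in k}a_i\chi_i(\mu_it)=g_k(t)\,t+f_k(t)\in N\times\{0\}. \tag{C.2}$$

The first $n$ components of (C.2) show that the bi-Lipschitz map $y\mapsto y-A\chi(y)$ sends $N$ into $N$. By invariance of domain it sends $N$ onto $N$. Since $Bu\in N$, we get $w(u)\in N$ for all $u$. So $N=L$ and every channel is moving. The last component of (C.2) is the required identity. ∎

## Appendix D. Proof of Proposition 4.1

Suppose that $\sum_lc_l\psi(m_lt+\beta_l)$ is constant, with all $c_l$ real and nonzero.

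*Sigmoid, tanh and SiLU.* Using allowed signs, make all $m_l$ positive. The poles of $\psi$ lie on the imaginary axis. Take a term with the largest $m_l$. Its poles nearest to the real axis belong to no other term, a contradiction.

*Mish.* The poles of $\psi$ nearest to the real axis are $\zeta=\frac12\log2+\frac{3\pi i}4$ and $\bar\zeta$. They are simple, and the residue at $\zeta$ is $\rho=\zeta/(1+i)$. Take a term with the largest $|m_l|$ and use its argument $z$ as the variable. The only other possible term with a pole at $z=\zeta$ is $\psi(\log2-z)$, whose residue is $-\bar\rho$. Since $\rho$ is neither real nor purely imaginary, real coefficients cannot cancel this pole.

*GELU.* Two derivatives give $\sum_lc_lm_l^2(2-z_l^2)e^{-z_l^2/2}=0$, where $z_l=m_lt+\beta_l$. The quadratics $z_l^2$ have nonconstant differences, so one term dominates as $t\to+\infty$, a contradiction. ∎

## Appendix E. Proof of Theorem 5.1

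Let $P$ record the constant neurons and the classes of clones, and let $x'$ list one feature per class, so that $x=\hat Px'$.

**Lemma E.1.** *If proper rational rows $c(s),d(s)$ satisfy $c(s)x'+d(s)u\equiv0$ for all inputs, then $c=0$ and $d=0$.*

*Proof.* Append a realization of $(c,d)$ to the state, which does not change the neurons. The relation becomes an identically zero output $m^\top\xi+c_0x'+d_0u$. Write the dynamics as $\dot\xi=f(\xi,u)$, where $f$ is analytic and globally Lipschitz.

We use two classical facts about analytic systems [20, 22]. The orbit $O$ of $0$ is a connected immersed analytic submanifold to which every $f(\cdot,u)$ is tangent. The reachable set has nonempty interior in $O$. The current input value is arbitrary, so analytic identities along trajectories hold on $O\times\mathbb R^p$.

Put $\mathcal W=\bigcap_{\xi\in O}T_\xi O$. Constant vector fields in $\mathcal W$ are tangent to $O$, so small translations by $\mathcal W$ preserve $O$ locally. By analyticity,

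$$f(\xi+\eta,u)\in T_\xi O\qquad(\xi\in O,\ \eta\in\mathcal W,\ u\in\mathbb R^p), \tag{E.1}$$

and $x=\hat Px'$ at these points.

For fixed $\xi$, the neurons form a static model with input $(\eta,u)$. Call a class *active* if it is nonconstant in that model for some $\xi\in O$. For a dense set of $\xi$, all active classes are nonconstant and no two of them are clones.

For such $\xi$, apply Corollary 4.2 to (E.1) modulo $T_\xi O$. It shows that $T_\xi O$ contains $F\mathcal W$, the columns of $H$, and the active columns of $G\hat P$. By continuity this holds for every $\xi\in O$, so all of them lie in $\mathcal W$.

Taking $\xi=0$, the signals $w_i$ of inactive classes vanish on $\mathcal W\times\mathbb R^p$. Hence $f(\mathcal W\times\mathbb R^p)\subseteq\mathcal W$. It follows that $O$ is an open subset of $\mathcal W$, and that every class is active.

The zero output therefore vanishes on $\mathcal W\times\mathbb R^p$, where the classes remain distinct. Corollary 4.2 gives $m^\top\mathcal W=0$, $c_0=0$ and $d_0=0$. Since $\mathcal W$ is $F$-invariant and contains the columns of $G\hat P$ and $H$, the transfer rows $c,d$ vanish. ∎

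Now define compatibility by $A(s)\hat P=PA'(s)$ and $B(s)=PB'(s)$. Merging and pruning preserve the input-output map as before. Evaluating at $s=\infty$ shows that they preserve strong well-posedness. Both operations multiply (5.2) by constant matrices, so neither needs additional integrators.

Steps 1 and 2 of the proof of Theorem 4.3 apply with Lemma E.1 in place of Corollary 4.2. Thus every representation reduces, without increasing $n$ or $n_s$, to the same transfer matrix and operating point, up to a signed permutation.

By Kalman's theorem [15], a realization of that transfer matrix has least dimension exactly when it is reachable and observable, and any two such realizations are similar. This proves the characterization and uniqueness.

For the algorithm, append the columns of $KF^jG\hat P$ and $KF^jH$, for $0\le j<n_s$, to $Y$ in Step 3. Then prune and apply the Kalman decomposition. ∎

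## Appendix F. Proof of Theorem 6.1

**GELU.** The transformation of Section 2.3 is an analytic change of parameters, so we may use the form $z=A\psi(z)+Bu+b$, $\hat y=C\psi(z)+Du+d$.

A constant neuron or a pair of clones makes the derivatives with respect to $C,d$ dependent. The bias of a neuron that can be pruned has zero derivative. So non-minimal models have singular Fisher information.

Now let the model be reduced. Put $s_i=\frac12\operatorname{erf}(z_i/\sqrt2)$ and $e_i=e^{-z_i^2/2}$. By Lemma A.1, the field

$$\mathbb F=\mathbb C(u,s)=\mathbb C(u,\psi(z))$$

has transcendence degree $p+n$. Moreover, monomials in the $e_i$ that are not constant multiples of each other are linearly independent over $\mathbb F$.

Each $z_i$ is a nonconstant real affine form in the independent variables $(u,\psi(z))$. Let $\deg e_i>0$ be the squared Euclidean norm of its linear part. If $\sum k_iz_i^2$ is constant, taking the trace of its quadratic part gives $\sum k_i\deg e_i=0$. These degrees therefore grade $\mathbb F[e_1,\dots,e_n]$. Also, $e_i/e_j$ is nonconstant for $i\ne j$, because $(z_i-z_j)(z_i+z_j)$ is a nonconstant polynomial.

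Consider a parameter variation with $\delta\hat y\equiv0$. Put

$$\rho=\delta A\,\psi(z)+\delta B\,u+\delta b,\qquad \rho_0=\delta C\,\psi(z)+\delta D\,u+\delta d.$$

Write $\operatorname{diag}\psi'(z)=S+\mathcal E$, with $S=\operatorname{diag}(s_i)$ and $\mathcal E=\operatorname{diag}(z_ie_i)/\sqrt{2\pi}$. The quantities

$$\zeta=(I-AS)^{-1}\rho,\qquad \tilde A=(I-AS)^{-1}A,\qquad \tilde C=C(I-SA)^{-1}$$

have entries in $\mathbb F$. Implicit differentiation gives

$$0=\delta\hat y=\rho_0+CS\zeta+\tilde C(I-\mathcal E\tilde A)^{-1}\mathcal E\zeta.$$

Multiply by $\det(I-\mathcal E\tilde A)$. The part of degree zero gives $\rho_0+CS\zeta=0$, and so $\tilde C\operatorname{adj}(I-\mathcal E\tilde A)\,\mathcal E\zeta=0$.

Suppose that $\zeta\ne0$, and among the indices with $\zeta_i\ne0$ choose one with least $\deg e_i$. The adjugate equals $I$ plus terms of positive degree, so the coefficient of $e_i$ gives $\tilde C_{\cdot i}=0$. However, a shortest path from neuron $i$ to the output contributes a monomial in the independent variables $s_j$ to the power series of $\tilde C_{\cdot i}$. No other path cancels it, since distances determine the order of the vertices on a shortest path.

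Hence $\zeta=0$, so $\rho=0$ and $\rho_0=0$. By Corollary 4.2, the variation is zero.

**Tanh.** For $\beta>0$, consider

$$z_{1,2}=a(\tanh z_1+\tanh z_2)+u\pm\beta,\qquad \hat y=c(\tanh z_1-\tanh z_2).$$

Put $t=(z_1+z_2)/2$ and $T=\tanh t$. Change parameters to $\lambda=\tanh^2\beta$, $\kappa=-2a(1-\lambda)$ and $\gamma=2c\tanh\beta$. The addition formula parametrizes the graph of the rule as

$$u=t+\frac{\kappa T}{1-\lambda T^2},\qquad \hat y=\gamma\,\frac{1-T^2}{1-\lambda T^2}.$$

Let $\delta=(1+\lambda)\partial_\kappa-2(1-\lambda)\partial_\lambda$, acting at fixed $t$. At $\kappa=\lambda$, direct differentiation gives

$$\delta u=T\,\partial_tu=\frac{(1+\lambda)T+\lambda(\lambda-3)T^3}{(1-\lambda T^2)^2},\qquad \delta\hat y=T\,\partial_t\hat y=-\frac{2\gamma(1-\lambda)T^2(1-T^2)}{(1-\lambda T^2)^2}.$$

The variation of the prediction at fixed input is therefore $\delta\hat y-(\partial_t\hat y/\partial_tu)\,\delta u=0$, and the Fisher information is singular.

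The condition $\kappa=\lambda$ means $a=-\frac12\sinh^2\beta$, so $\|A\|_\infty=\sinh^2\beta$, which is arbitrarily small for small $\beta$. For $c\ne0$ the model is reduced, hence minimal by Theorem 4.3. ∎
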